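# THE COMPLEXITY OF MULTICLASS FLUID NETWORKS WITH A FIXED NUMBER OF STATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control of multiclass fluid networks is a principal application of separated continuous linear programming. With one station and linear holding costs, the problem is solved by an index rule. We study it when the number of stations is fixed and the number of classes is arbitrary. If the numbers of arrival streams and of branchings in the routing are also fixed, we show that an exact optimal control can be computed in polynomial time. This covers every reentrant line, and every job shop without arrivals, on a fixed number of machines. If the routing may branch freely, two stations are already intractable. We prove that it is PSPACE-hard to decide which class to serve first, even when there are no arrivals, all holding costs equal one, the routing is acyclic, and the second station is a single buffer whose output leaves the network. For the same networks, computing the optimal cost to a given number of bits is PSPACE-complete, and there are instances in which every optimal control has exponentially many pieces. We deduce that it is PSPACE-hard to compute, to a given number of bits, the optimal average cost of a two-station Markovian queueing network under nonpreemptive scheduling with idling permitted. The hard instances use rational data with polynomially many bits.

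**Key words.** continuous linear programming, fluid networks, reentrant lines, multiclass queueing networks, convex quadratic programming, PSPACE

**AMS subject classifications.** 90C60, 90B35, 90B22, 90C20, 49N15

## 1. Introduction.

Anderson [1] proposed the *separated continuous linear program* (SCLP) as a model of job-shop scheduling. Its best known instance is the control problem for a multiclass fluid network:

$$
\begin{aligned}
(FN)\quad \text{minimize } & \int_0^T \big(c'u(t)+g'x(t)\big)\,dt\\
\text{s.t. } & \int_0^t Gu(s)\,ds+x(t)=\alpha+ta,\\
& Hu(t)\le e,\qquad u(t)\ge 0,\\
& 0\le x(t)\le h,\qquad t\in[0,T].
\end{aligned}
$$

There are $n$ classes and $m$ stations. Class $k$ is served at station $\sigma(k)$ and needs $\tau_k>0$ units of time per unit of fluid. Thus $H_{ik}=\tau_k$ if $\sigma(k)=i$ and $H_{ik}=0$ otherwise, and $e$ is a vector of ones. After service, a fraction $P_{kl}$ of class $k$ fluid joins class $l$, so $G=I-P'$. The vectors $\alpha$, $a$, and $h$ give the initial contents, the arrival rates, and the buffer limits, which may be infinite.

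In manufacturing a few machines often perform a large number of operations. It is therefore natural to ask whether $(FN)$ can be solved exactly in polynomial time when $m$ is fixed. We show that the answer depends on the routing.

**Related literature.** Klimov [7] found the optimal priority rule for a single stochastic station with feedback. Chen and Yao [5] showed that an index rule minimizes holding costs in the one-station fluid model, for any routing matrix. Avram, Bertsimas, and Ricard [3] and Weiss [18] solved particular networks with several stations. Weiss [19] gave a polynomial algorithm for a reentrant line with two stations, no arrivals, and equal holding costs.

For general SCLP, Pullan [13, 14] established the form of optimal solutions and strong duality, and Anderson and Nash [2] proposed a convex quadratic programming procedure. Luo and Bertsimas [9] gave a finite algorithm that allows general state constraints. They bound the number of control pieces by the number of extreme points of certain linear systems, which is exponential in general. On their test lines they observed almost linear growth. Weiss [20] developed a simplex method, which performs well on large random networks [16]. Fleischer and Sethuraman [6] gave an approximation scheme, and pointed out that no polynomial bound on the size of an optimal solution was known.

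On the negative side, Papadimitriou and Tsitsiklis [12] proved that the control of closed stochastic queueing networks is EXP-complete. The number of servers in their result is part of the input.

**Objective and contributions.** Let $r$ be the number of classes with $a_k>0$. Let $\beta$ be the number of *branchings*, that is, the number of positive entries of $P$ minus the number of nonzero rows of $P$. Deterministic routing has $\beta=0$. We prove three results.

1. Problem $(FN)$ can be solved exactly in polynomial time when $m$, $r$, and $\beta$ are fixed (Theorem 1). This extends [19] to any fixed number of stations, with arbitrary linear costs, an arrival stream, and finite buffers. The proof combines the merging of intervals in [9] with a count of the service rates that can occur.

2. When $\beta$ is unrestricted, the problem is PSPACE-hard for $m=2$ and $r=0$ (Theorem 4), and it may require exponentially many pieces (Theorem 3). This is our main result. The second station has one class, so it has no sequencing decision to make. Thus attaching a single downstream buffer takes the one-station model from an index rule to PSPACE-hardness.

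3. The hardness carries over to the average cost of open Markovian networks with two stations, under nonpreemptive scheduling with idling permitted (Theorem 5).

The hard instances have exponentially small routing probabilities and cost differences. They concern exact optimality and high accuracy, and do not conflict with approximation schemes such as [6].

**Structure of the paper.** Section 2 states our assumptions and the duality results that we use. Section 3 gives the polynomial algorithm. In section 4 we show that circuits of running maxima can evaluate quantified Boolean formulas. In section 5 we construct a two-station network whose dual solution follows a given circuit. Section 6 derives the complexity results for fluid networks, and section 7 treats stochastic networks. Sections 4–7 do not depend on section 3.

## 2. Definitions and notation.

We make the following assumption throughout.

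ASSUMPTION 1.

a) All finite data are rational and are written in binary.

b) $\alpha\ge0$ and $a\ge 0$.

c) $P$ is nonnegative, has row sums at most one, and has spectral radius less than one.

The *routing graph* has an arc $(k,l)$ whenever $P_{kl}>0$. Controls are measurable functions. To compute a number *to $p$ bits* means to compute it within $2^{-p}$, where $p$ is given in unary.

Let $w=G'g=(I-P)g$. Substituting for $x(t)$ shows that the cost of a control is

$$
Tg'\alpha+\tfrac12T^2g'a+\int_0^T\big(c+(t-T)w\big)'u(t)\,dt. \tag{1}
$$

When $c=0$ and there are no buffer limits, Pullan's dual problem takes the following form, after a shift of its variables by $Tg$:

$$
\begin{aligned}
(FN^*)\quad \text{maximize } & \alpha'\psi(0)+\int_0^T\big(a'(\psi(t)-tg)-e'\eta(t)\big)\,dt\\
\text{s.t. } & \psi_k(t)\le \tau_k\eta_{\sigma(k)}(t)+tw_k+\sum_l P_{kl}\psi_l(t)\quad\text{for all }k,\\
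& \psi(t)\le Tg,\qquad \eta(t)\ge0,\qquad t\in[0,T),\\
& \psi \text{ nondecreasing and right continuous.}
\end{aligned}
$$

The next proposition is known; see [13, 14] and [9, Corollary 1 and Theorems 6 and 7].

PROPOSITION 1. *If $(FN)$ is feasible, it has a piecewise constant optimal control with finitely many pieces. If $c=0$ and there are no buffer limits, then $(FN^*)$ has a piecewise linear, right continuous optimal solution, and the two optimal values agree. In that case every optimal control and every optimal dual solution satisfy the following conditions.*

(i) *For almost every $t$ with $u_k(t)>0$, the constraint on $\psi_k(t)$ involving $\eta$ holds with equality.*

(ii) *For almost every $t$ with $(Hu(t))_i<1$, we have $\eta_i(t)=0$.*

(iii) *$\psi_k$ is constant on every interval on which $x_k>0$.*

The feasible set of $(FN^*)$ does not depend on $\alpha$. Hence, for an optimal dual solution, $\psi(0)$ is a subgradient of the optimal value as a function of $\alpha$.

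## 3. A convex quadratic program.

Optimizing the breakpoints and the control together gives the nonconvex quadratic program of [9, section 3]. It becomes convex if the value of $w'u$ on each piece is prescribed in decreasing order. A convex formulation of this kind goes back to [2]. We show that a short list of values suffices.

Call $u\ge0$ a *basic rate* if $Hu\le e$ and the following holds. With $S=\{k:u_k>0\}$, there are a set $D\subseteq S$ and a set $J$ of stations such that $u$ is the only solution of

$$
u_k=0\ \ (k\notin S),\qquad (Gu)_k=a_k\ \ (k\in S\setminus D),\qquad (Hu)_i=1\ \ (i\in J). \tag{2}
$$

Counting equations gives $|D|\le|J|\le m$.

LEMMA 1. *If $(FN)$ is feasible, it has a piecewise constant optimal control in which $w'u$ strictly decreases from piece to piece. On each piece, $w'u=w'\bar u$ for some basic rate $\bar u$.*

*Proof.* Take a piecewise constant optimal control. Consider adjacent pieces of lengths $d_1,d_2$ with controls $u^1,u^2$. Replacing both controls by their time average preserves feasibility. By (1) it changes the cost by $\frac12d_1d_2(w'u^1-w'u^2)$, as in [9, Lemma 3]. Hence $w'u^1\ge w'u^2$, and we merge the pieces whenever equality holds.

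Now let $u$ be the control on one piece. Let $\Pi$ be the polytope of all $v\ge0$ with $Hv\le e$ that satisfy each of the equations $v_k=0$, $(Hv)_i=1$, and $(Gv)_k=a_k$ that $u$ satisfies. Take $v\in\Pi$ and an interior time $t$ of the piece. Use the control $u+\gamma(v-u)$ on $(t-d,t)$ and $u-\gamma(v-u)$ on $(t,t+d)$.

This changes only buffers whose contents have nonzero slope on the piece, and these are strictly between their bounds near $t$. The new control is therefore feasible for small $d>0$ and small $\gamma$ of either sign. Its cost differs by $-\gamma d^2w'(v-u)$. Thus $w'v=w'u$ on all of $\Pi$.

Let $\bar u$ be a vertex of $\Pi$, with support $S$. It is determined by its active constraints. If $(G\bar u)_k=a_k$ for some $k\notin S$, then $a_k=0$ and $P_{lk}=0$ for all $l\in S$, so this equation holds for every vector supported on $S$. The other active constraints have the form (2). Hence $\bar u$ is a basic rate. □

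LEMMA 2. *One can list a set $\Lambda$ containing $w'u$ for every basic rate $u$, in time polynomial in the input length and in the following bounds on $|\Lambda|$.*

(a) *In general, $|\Lambda|\le 2^m(n+1)^{2m+r+\beta}$.*

(b) *Suppose $P$ has entries in $\{0,1\}$, and the entries of $a$, $\tau$, and $g$ are multiples of $1/U$ of absolute value at most $U$, for an integer $U\ge2$. Then $|\Lambda|\le (nU)^{O(m)}$.*

*Proof.* (a) Let $u$ be a basic rate, with $S$ and $D$ as in (2). Call $k\in S$ a source if $k\in D$ or $a_k>0$. Let $S_0$ be the set of classes of $S$ that cannot be reached from a source by a path inside $S$. Then $u_k=\sum_{l\in S_0}P_{lk}u_l$ for $k\in S_0$. Assumption 1c forces $S_0$ to be empty.

Mark one outgoing arc at each class that has one. There are $\beta$ unmarked arcs. Call a class a start if it lies in $D$, has $a_k>0$, or is the head of an unmarked arc. There are at most $m+r+\beta$ starts. By the preceding paragraph, $S$ is a union of paths of marked arcs, one from each start. Each path is determined by its number of classes, which lies between $0$ and $n$.

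We enumerate $D$, $J$, and these numbers. For each choice we solve (2), and we record $w'u$ if the solution is unique. The number of choices is at most the stated bound.

(b) Here $G$ is totally unimodular. The nonzero entries of $Uu$ solve a nonsingular square system with integer data. At most $m$ of its rows come from $UH$, and the others come from $G$. Expansion along the former rows bounds the determinant by $(nU^2)^m$. Also $u_k\le U$ and $|w_k|\le2U$. Thus $U^2w'u$ has denominator at most $(nU^2)^m$ and absolute value at most $2nU^4$. We list all such fractions. □

Write the elements of $\Lambda$ as $\lambda_1>\dots>\lambda_p$, and consider the following program in the variables $t_i$ and $v^i$:

$$
\begin{aligned}
QP(\Lambda)\quad\min\ & \sum_{i=1}^p(c-Tw)'v^i+\frac12\sum_{i=1}^{p-1}(\lambda_i-\lambda_{i+1})t_i^2\\
\text{s.t. } & 0=t_0\le t_1\le\dots\le t_p=T,\\
& v^i\ge0,\qquad Hv^i\le(t_i-t_{i-1})e,\qquad w'v^i=\lambda_i(t_i-t_{i-1}),\\
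& 0\le\alpha+t_ia-G\sum_{j\le i}v^j\le h,\qquad i=0,\dots,p.
\end{aligned}
$$

THEOREM 1. *Under Assumption 1, problem $(FN)$ can be solved exactly in time polynomial in the input length and $(n+1)^{m+r+\beta}$. If feasible, it has an optimal control with at most $2^m(n+1)^{2m+r+\beta}$ pieces. Under the hypotheses of Lemma 2(b), it can be solved in time polynomial in the input length and $(nU)^m$, for any $r$.*

*Proof.* A feasible point of $QP(\Lambda)$ has $v^i=0$ whenever $t_i=t_{i-1}$. It therefore defines a feasible control, equal to $v^i/(t_i-t_{i-1})$ on each interval of positive length. For this control,

$$
\int_0^Tt\,w'u(t)\,dt=\frac12\sum_i\lambda_i(t_i^2-t_{i-1}^2).
$$

By (1), its cost differs from the objective of $QP(\Lambda)$ by a constant. Conversely, the optimal control of Lemma 1 arises from a feasible point. So the two problems are equivalent.

The objective of $QP(\Lambda)$ is convex, and rational convex quadratic programs can be solved exactly in polynomial time [8]. Lemma 2 completes the proof. □

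A reentrant line has $\beta=0$ and $r\le1$. A job shop without arrivals has $\beta=r=0$, however many job types it contains. Both are therefore solvable in polynomial time for each fixed $m$.

## 4. Circuits of running maxima.

For a function $f$ on $[0,4]$, let $\mathcal Mf(s)=\max_{0\le s'\le s}f(s')$. A *circuit of size $q$* is a list of rational numbers $b_k$ and $C_{kl}$, $0\le l<k\le q$. It defines

$$
X_0(s)=\min(s,1),\qquad f_k(s)=b_ks+\sum_{l<k}C_{kl}X_l(s),\qquad X_k=\mathcal Mf_k. \tag{3}
$$

We call $X_1,\dots,X_{q-1}$ the *gates* and $f=f_q$ the *output*. A *signal* is a linear combination of $s$, $X_0$, and the gates.

We will list all truth assignments along the time axis and evaluate a formula along this list. A related idea is used in [11] for temporal logic on compressed words.

Let $\ell_i=4^{-i}$. The only *pulse of level* $0$ is $[0,1]$. A pulse $[s_0,s_0+\ell_i]$ of level $i$ has a left and a right child,

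$$
[s_0+\ell_i,\ s_0+\tfrac54\ell_i]\qquad\text{and}\qquad[s_0+\tfrac32\ell_i,\ s_0+\tfrac74\ell_i],
$$

which are pulses of level $i+1$. Its *territory* is $[s_0,s_0+2\ell_i]$. The territories of its children partition the second half of its territory. For a set $\mathcal P$ of pulses of one level, let $I_{\mathcal P}(s)$ be the length of the part of $[0,s]$ that they cover. Write $I_i$ when $\mathcal P$ consists of all pulses of level $i$. Thus $I_0=X_0$.

LEMMA 3. *Suppose $I_{\mathcal P}$ is a signal. With three more gates, the corresponding functions for the left children and for the right children of $\mathcal P$ are signals.*

*Proof.* For $1\le\lambda\le2$, put

$$
S_\lambda=s-\mathcal M(s-\lambda I_{\mathcal P}). \tag{4}
$$

The function $s-\lambda I_{\mathcal P}$ falls by $(\lambda-1)\ell_i$ during a pulse $[s_0,s_0+\ell_i]$ of $\mathcal P$. It regains its previous value at $s_0+\lambda\ell_i$, within the territory of that pulse. Hence $S_\lambda$ has slope one on the intervals $[s_0,s_0+\lambda\ell_i]$ and slope zero elsewhere. The required signals are $S_{5/4}-I_{\mathcal P}$ and $S_{7/4}-S_{3/2}$. □

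Fix $N$, put $\ell=\ell_N$, and call the $2^N$ pulses of level $N$ *slots*. A signal *carries* a sequence $(v_j)$ if it has slope $v_j$ throughout slot $j$, for each $j$. Nothing is required between slots. The slots descending from one pulse of level $i$ form an *$i$-block*.

LEMMA 4. *Suppose $I_0,\dots,I_N$ are signals and $F$ is a signal carrying $(v_j)$.*

(a) *One more gate gives a signal $Q$ carrying $(\max(v_j,0))$. It vanishes outside the territories of the slots and at their endpoints, and is nonincreasing on the second half of each such territory.*

(b) *Suppose all $v_j\in\{0,1\}$, and let $i<N$. Two more gates give a signal carrying the sequence $\mathrm{First}_i(v)$, which keeps the first one of $v$ in each $i$-block and is zero elsewhere.*

*Proof.* (a) Let $K_0>0$ be a Lipschitz constant of $F$. Put $F_1=-F+2K_0(s-I_N)$ and $Q=\mathcal MF_1-F_1$. Outside the slots $F_1$ has slope at least $K_0$, so $Q=0$ up to the first slot. If $Q=0$ at the start of slot $j$, it has slope $\max(v_j,0)$ there and reaches at most $K_0\ell$. It then falls to zero within time $\ell$ and stays there until the next slot.

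(b) Consider $\mathcal M(Q+I_i)$. We have $0\le Q\le\ell$. During a pulse of level $i$, $Q$ vanishes and $I_i$ rises by $\ell_i\ge\ell$. So $Q+I_i$ equals its running maximum at the end of the pulse. On the rest of that territory $I_i$ is constant. The running maximum therefore has slope one in the first slot with $v_j=1$, and slope zero in the other slots of the block. □

PROPOSITION 2. *Given a quantified Boolean formula with $N$ variables, one can construct in polynomial time a circuit with output $\zeta$ if the formula is true and $-\zeta$ if it is false. Here $\zeta$ is $0$ on $[0,2-2\ell]$, is $1$ on $[2-\ell,4]$, and is linear in between.*

*Proof.* Let the formula be $\mathsf Q_1z_1\cdots\mathsf Q_Nz_N\,\Phi(z)$. Assign to each slot the vector $z$ in which $z_i=1$ when its ancestor of level $i$ is a right child. Let $e^i$ be the indicator sequence of the last slots of the $i$-blocks.

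Repeated use of Lemma 3 gives all the $I_i$, and signals carrying each $z_i$ and each $e^i$. The signal $I_N$ carries the constant sequence $1$. Since $\neg v=1-v$ and $v\wedge \tilde v=\max(v+\tilde v-1,0)$, Lemma 4(a) lets us apply Boolean operations slot by slot. In particular we obtain a signal carrying $v^N=\Phi(z)$.

For a binary sequence $v$, define

$$
\mathrm{Any}_i(v)=e^i\wedge\big(v\vee\neg\,\mathrm{First}_i(v\vee e^i)\big).
$$

In the last slot of an $i$-block this is the disjunction of $v$ over the block. In other slots it is zero. For $i=N,\dots,1$, put

$$
v^{i-1}=\begin{cases}\mathrm{Any}_{i-1}(v^i)&\text{if }\mathsf Q_i=\exists,\\ e^{i-1}-\mathrm{Any}_{i-1}(e^i-v^i)&\text{if }\mathsf Q_i=\forall.\end{cases}
$$

By induction, $v^i$ vanishes except in the last slot of each $i$-block, where it is the value of $\mathsf Q_{i+1}z_{i+1}\cdots\mathsf Q_Nz_N\,\Phi$.

The last slot of all is $[2-2\ell,2-\ell]$, so $\ell\zeta$ is a signal by Lemma 3. Apply Lemma 4(a) to $v^0$. Then $\mathcal MQ$ equals $\ell\zeta$ if the formula is true and zero if it is false. We take $2\mathcal MQ/\ell-\zeta$ as the output.

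There are polynomially many operations. Apart from the final scaling, each multiplies the largest Lipschitz constant in use by at most a constant. Hence all coefficients have polynomially many bits. □

## 5. A two-station network that follows a circuit.

In reversed time, the constraints of $(FN^*)$ resemble (3). However, their coefficients $P_{kl}$ are nonnegative, and a circuit needs both signs. We obtain negative coefficients from the price $\eta_1$. While a large buffer $A$ is being served, this price keeps class $A$ indifferent between being served now and later. In effect, it subtracts the routing row of $A$ from the row of every other class at the station.

### 5.1. The construction.

Fix a circuit of size $q$ and a rational tolerance $\xi\in(0,1/100]$. Choose an integer $K\ge2$ with $|b_k|+\sum_l|C_{kl}|\le K$ for all $k$, and put

$$
L=K^q,\qquad \epsilon=\frac{\xi}{100\,qL^2}.
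$$

Every $f_k$ is Lipschitz with constant $L$.

The classes are $0,1,\dots,q$ and $A$. We also write $B$ for class $q$, and call $1,\dots,q-1$ the *gate classes*. Class $0$ is served at station 2 and then leaves. All other classes are served at station 1. All service times equal one, $a=c=0$, there are no buffer limits, and $T=4$. The routing probabilities are

$$
P_{Al}=\epsilon\quad(0\le l<q),\qquad P_{kl}=\epsilon+\epsilon^{2(k-l)}C_{kl}\quad(0\le l<k\le q), \tag{5}
$$

and all others are zero. They lie in $[0,2\epsilon]$, and the routing graph is acyclic. The holding costs are $g=(I-P)^{-1}w>0$, where

$$
w_0=w_A=1,\qquad w_k=1+\epsilon^{2k}b_k\quad(1\le k\le q). \tag{6}
$$

Let $\omega_k$ be the total work that a unit of class $k$ requires from station 1. Thus $\omega_0=0$, and $\omega_k=1+\sum_lP_{kl}\omega_l\in[1,1+3q\epsilon]$ for the other classes. Put $\theta_k=\omega_k/\omega_A$. Then $\theta_0=0$, and

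$$
\theta_k=1+\sum_{l=0}^{q-1}(P_{kl}-\epsilon)\theta_l,\qquad|\theta_k-1|\le3q\epsilon\qquad(1\le k\le q). \tag{7}
$$

For $y\in[0,2]$, the initial contents are

$$
\alpha_B=y,\qquad\alpha_A=3-\theta_qy,\qquad\alpha_0=2,
$$

and the gate classes are empty. We call this instance $\mathcal N(y)$ and its optimal value $V(y)$. The initial work of station 1 is

$$
T_0=3\omega_A\in[3,3+9q\epsilon],
$$

which does not depend on $y$. For rational $y$, all the data can be computed in polynomial time.

### 5.2. The dual solution.

Take a piecewise linear optimal solution of $(FN^*)$. For $k=0,1,\dots,q,A$ in turn, replace $\psi_k$ by

$$
\psi_k(t)=\min\Big\{Tg_k,\ \inf_{t\le t'<T}\Big[\eta_{\sigma(k)}(t')+t'w_k+\sum_lP_{kl}\psi_l(t')\Big]\Big\}. \tag{8}
$$

This preserves feasibility and can only increase $\psi$, so the solution remains optimal. We use it from now on.

LEMMA 5. *Under every optimal control, station 1 is fully busy on $[0,T_0]$ and the network is empty from $T_0$ on. There is $t_0\in[2,2+8\epsilon]$ such that $\psi_0(t)=\max(t,t_0)$. For $t\le T_0$, the right-hand side of (8) equals the infimum of the bracket over $t'\in[t,T_0]$.*

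*Proof.* Recall that $w>0$, $\eta\ge0$, and $\psi$ is nondecreasing. By (8),

$$
\eta_{\sigma(k)}(t)=0\quad\text{implies}\quad\psi_k(t)=tw_k+\sum_lP_{kl}\psi_l(t)<Tg_k. \tag{9}
$$

The middle expression is strictly increasing in $t$. By Proposition 1(iii), $\eta_{\sigma(k)}$ cannot vanish twice in an interval on which $x_k>0$. By Proposition 1(ii), each station is therefore fully busy almost everywhere while it holds fluid.

It follows that station 1 empties at $T_0$. Buffer $0$ receives fluid at rate at most $2\epsilon$. Hence it empties at some $t_0\in[2,2+8\epsilon]$ and stays empty, with $u_0\le2\epsilon$ afterwards. By Proposition 1(ii) and right continuity, $\eta_1=0$ on $[T_0,T)$ and $\eta_2=0$ on $[t_0,T)$.

Now (9) gives $\psi_0(t)=t$ for $t\ge t_0$. On $[0,t_0)$ the function $\psi_0$ is constant and satisfies $t\le\psi_0(t)\le t_0$, so it equals $t_0$. The last assertion follows from (9) at $t=T_0$. □

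We now reverse time. For $s\in[0,T_0]$, define

$$
\phi_k(s)=T_0g_k-\psi_k(T_0-s),\qquad\rho(s)=-\eta_1(T_0-s)+s+\epsilon\sum_{l=0}^{q-1}\phi_l(s).
$$

Since $g_k=w_k+\sum_lP_{kl}g_l$, Lemma 5 together with (5) and (6) gives

$$
\phi_0(s)=\min(s,T_0-t_0),\qquad\phi_A(s)=\sup_{s'\le s}\rho(s'),
$$

$$
\phi_k(s)=\sup_{s'\le s}\Big[\rho(s')+\epsilon^{2k}b_ks'+\sum_{l=0}^{q-1}(P_{kl}-\epsilon)\phi_l(s')\Big]\qquad(1\le k\le q).
$$

The functions that will approximate $X_k$ and $f_k$ are

$$
\tilde X_k=\epsilon^{-2k}(\phi_k-\theta_k\phi_A),\qquad
\tilde f_k=b_ks+\sum_{l<k}C_{kl}\tilde X_l-\sum_{l=k}^{q-1}\epsilon^{1+2(l-k)}\tilde X_l .
$$

Substituting $\phi_l=\theta_l\phi_A+\epsilon^{2l}\tilde X_l$ and using (7), we obtain for $1\le k\le q$ the exact identity

$$
\tilde X_k(s)=\sup_{s'\le s}\big[\tilde f_k(s')-\epsilon^{-2k}\Delta_k(s',s)\big], \tag{10}
$$

where

$$
\Delta_k(s',s)=\big(\phi_A(s')-\rho(s')\big)+\theta_k\big(\phi_A(s)-\phi_A(s')\big).
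$$

Both differences are nonnegative, and $\frac12\le\theta_k\le2$. Hence

$$
0\le\tfrac12\big(\phi_A(s)-\rho(s')\big)\le\Delta_k(s',s)\le2\big(\phi_A(s)-\rho(s')\big). \tag{11}
$$

In particular $\inf_{s'\le s}\Delta_k(s',s)=0$, and so

$$
\inf_{s'\le s}\tilde f_k(s')\le\tilde X_k(s)\le\sup_{s'\le s}\tilde f_k(s'). \tag{12}
$$

The penalty in (10) can be very large. We will show that it is negligible outside a set of small measure, which is enough for a running maximum. Below, $\|\cdot\|$ is the supremum norm on $[0,T_0]$.

LEMMA 6. *We have $\|\tilde X_k\|\le10L$ and $\|\tilde f_k\|\le10L$ for all $k$.*

*Proof.* Let $\mu=\max_k\|\tilde X_k\|$, which is finite. We have $\|\tilde X_0\|\le4$. By (12),

$$
\|\tilde X_k\|\le\|\tilde f_k\|\le K\max\big(4,\max_{l<k}\|\tilde X_l\|\big)+2\epsilon\mu .
$$

Since $K\ge2$, induction gives $\|\tilde f_k\|\le K^k(4+2\epsilon\mu)-2\epsilon\mu$. Thus $\mu\le4L+2\epsilon L\mu$. Since $2\epsilon L\le\frac12$, both bounds follow. □

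Fix an optimal control. Let $\Omega_A$ and $\Omega_B$ be the sets of $s\in[0,T_0]$ with $u_A(T_0-s)>0$ and $u_B(T_0-s)>0$, respectively. Put

$$
\nu=\tilde X_q(T_0).
$$

This number depends only on the dual solution.

LEMMA 7. *After sets of measure zero are removed from $\Omega_A$ and $\Omega_B$, the following hold.*

(a) *$\tilde f_q\le\nu$ on $\Omega_A$, and $\tilde f_q\ge\nu$ on $\Omega_B$.*

(b) *If $s'\in\Omega_A\cup\Omega_B$, $s'\le s\le T_0$, and $1\le k<q$, then $\epsilon^{-2k}\Delta_k(s',s)\le\epsilon$.*

*Proof.* Buffers $A$ and $B$ receive no fluid. At almost every time at which one of them is served, it has therefore been nonempty since time zero. We apply Proposition 1(i) and (iii).

For almost every $s'\in\Omega_A$ they give $\rho(s')=\phi_A(s')=\phi_A(T_0)$. Then $\Delta_q(s',T_0)=0$, and (10) gives $\tilde f_q(s')\le\nu$.

For almost every $s'\in\Omega_B$ they show that $s'$ attains the supremum defining $\phi_q(T_0)$. That is,

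$$
\tilde f_q(s')-\epsilon^{-2q}\Delta_q(s',T_0)=\nu .
$$

This proves (a). By Lemma 6 it also gives $\Delta_q(s',T_0)\le20L\epsilon^{2q}$.

In both cases (11) yields $\phi_A(T_0)-\rho(s')\le40L\epsilon^{2q}$. Since $\phi_A$ is nondecreasing, a second use of (11) gives $\epsilon^{-2k}\Delta_k(s',s)\le80L\epsilon^2\le\epsilon$. □

We can now describe all optimal controls of $\mathcal N(y)$. Let $\kappa=(g_B-\theta_qg_A)T_0$.

THEOREM 2. *Let $f$ be the output of the circuit. For each $y\in[0,2]$ there is a number $\nu=\nu(y)$ such that $\kappa-\epsilon^{2q}\nu$ is a subgradient of $V$ at $y$, and every optimal control of $\mathcal N(y)$ has the following properties.*

(a) *Station 1 is fully busy on $[0,T_0]$. In each interval $[0,t]$ it spends at most $\xi t/4$ units of time on the gate classes.*

(b) *For almost every $t\in[0,T_0]$,*

$$
u_B(t)>0\ \Rightarrow\ f(T_0-t)\ge\nu-\xi,\qquad u_A(t)>0\ \Rightarrow\ f(T_0-t)\le\nu+\xi .
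$$

*Proof.* A subgradient of $V$ at $y$ is $\psi_B(0)-\theta_q\psi_A(0)$, which equals $\kappa-\epsilon^{2q}\nu$.

The gate classes start empty and receive fluid at total rate at most $2q\epsilon\le\xi/4$. With Lemma 5 this proves (a). It also shows that the complement of $\Omega_A\cup\Omega_B$ in $[0,T_0]$ has measure less than $\delta=25q\epsilon$.

Let $E_k=\max_{l\le k}\|\tilde X_l-X_l\|$. We have $E_0\le|T_0-t_0-1|\le\delta$. By Lemma 6,

$$
\|\tilde f_k-f_k\|\le KE_{k-1}+20\epsilon L, \tag{13}
$$

and the last term is absent when $k=q$.

Let $1\le k<q$. By (12), $\tilde X_k(s)\le X_k(s)+\|\tilde f_k-f_k\|$. For the reverse inequality, suppose first that $s\ge\delta$. Then $[0,s]$ contains a point $s'\in\Omega_A\cup\Omega_B$ within $\delta$ of a maximizer of $f_k$ on $[0,s]$. Using this point in (10), and applying Lemma 7(b), we get

$$
\tilde X_k(s)\ge X_k(s)-L\delta-\|\tilde f_k-f_k\|-\epsilon .
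$$

For $s<\delta$ the same inequality follows from the first half of (12).

Together with (13), these bounds give $E_k\le KE_{k-1}+2L\delta$. Hence $E_k\le3L\delta K^k$, and

$$
\|\tilde f_q-f\|\le KE_{q-1}\le3L^2\delta\le\xi .
$$

Part (b) now follows from Lemma 7(a). □

## 6. New complexity results for two stations.

Call an instance of $(FN)$ a *simple two-station network* if it has the following properties.

- There are no arrivals, no service costs, and no buffer limits.
- All holding costs equal one.
- The routing graph is acyclic.
- There are two stations. Station 2 has one class, which leaves the network after service.

The instance $\mathcal N(y)$ takes this form after a change of units. Measure class $k$ by $g_kx_k$. Its service time becomes $1/g_k$, and its routing probabilities become $P_{kl}g_l/g_k$. These sum to $1-w_k/g_k<1$. Costs and allocations of time are unchanged.

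By Lemma 5, every optimal control empties $\mathcal N(y)$ before time 4. The lower bounds below therefore hold for every horizon $T\ge4$, and also for the problem of draining the network at minimum cost.

THEOREM 3. *For every $N\ge1$ there is a simple two-station network with $3N+4$ classes, and with data of size polynomial in $N$, in which every optimal control alternates at least $2^N$ times between two classes of station 1.*

*Proof.* Construct $I_N$ with $3N$ gates. With one more gate, form $S_2$ as in (4) from the set of all slots. The output $f=(2I_N-S_2)/\ell$ is a symmetric tent of height one on the territory of each slot, and vanishes elsewhere. Take $y=2^N\ell$ and $\xi=\ell/100$. For $0<v\le1$, the set $\{f\ge v\}$ has measure $2y(1-v)$.

We read times in reverse, as in Theorem 2(b). Class $B$ receives $y$ units of service, all in $\{f\ge\nu-\xi\}$. Hence $\nu-\xi\le\frac12$. If $\nu+\xi<\frac13$, then only $B$ and the gate classes are served in $\{f\ge\frac13\}$. This gives $\frac43y\le y+\xi$, which is false. Therefore $\frac14<\nu-\xi<\nu+\xi<\frac34$.

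Each tent contains an interval of length $\ell/4$ on which $f\le\frac14$, and an interval of length $\ell/2$ on which $f\ge\frac34$. Both lengths exceed the total time spent on gate classes. So $A$ is served in the first interval and $B$ is not, while $B$ is served in the second and $A$ is not. □

We now prove the main result of the paper.

THEOREM 4. *The following hold for simple two-station networks.*

(a) *Given two classes $A$ and $B$ of station 1, it is PSPACE-hard to distinguish between the following case and the case with $A$ and $B$ exchanged: for every $t\le1$, every optimal control gives at least $99$ percent of the time in $[0,t]$ to $B$ and none to $A$.*

(b) *Computing the optimal cost to $p$ bits is PSPACE-hard under polynomial-time Turing reductions, and can be done in polynomial space.*

*Proof.* Deciding a quantified Boolean formula is PSPACE-complete [17]. We may assume $N\ge2$. Take the circuit of Proposition 2, with $\xi=1/100$. On the *early period* $[0,1]$, the function $f(T_0-t)$ equals $1$ if the formula is true and $-1$ if it is false. It vanishes on the *late period* $[T_0-2+2\ell,T_0]$, whose length exceeds $1.8$.

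(a) Take $y=3/2$. Both $\alpha_A$ and $\alpha_B$ are less than $1.6$, so both classes must be served in the late period. Theorem 2(b) gives $|\nu|\le\xi$. It then excludes $A$ from the early period if the formula is true, and excludes $B$ if it is false. Theorem 2(a) completes the argument.

(b) Take $y\in\{\frac14,\frac12\}$. Now $A$ must be served in both periods, and $B$ is served at some time. Hence $|\nu(y)-\max f|\le\xi$, where $\max f$ is $1$ if the formula is true and $0$ otherwise. The slope of a chord of $V$ lies between subgradients at its endpoints. Therefore

$$
\Big|4\big(V(\tfrac12)-V(\tfrac14)\big)-\kappa+\epsilon^{2q}\max f\Big|\le\xi\epsilon^{2q}. \tag{14}
$$

Polynomially many bits of these two values decide the formula.

For the upper bound, first note that the optimal cost is nondecreasing in $\alpha$. Indeed, replacing $\psi(t)$ by the componentwise maximum of $\psi(t)$ and $tg$ preserves dual feasibility and optimality. So there is always a nonnegative subgradient.

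Divide $[0,T]$ into $2^j$ equal intervals. Average an optimal control over each interval, and round its entries down to multiples of $2^{-j}$. This changes the state by at most $C2^{-j}$, where $C$ is computable and has polynomially many bits.

Consider all grid controls of this form that satisfy the capacity constraints and keep $x\ge-C2^{-j}e$. Each is feasible from $\alpha+C2^{-j}e$. By monotonicity, their least cost is within $nTC2^{-j}$ of the optimum. A nondeterministic machine can guess such a control interval by interval, storing only the time, the state, and the accumulated cost. Savitch's theorem [15] and binary search give an algorithm using polynomial space. □

Part (a) concerns the action at the initial state. Thus, unless P = PSPACE, no optimal feedback rule for these networks can be evaluated in polynomial time from the data and the current state. This includes index rules whose indices depend on the state.

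## 7. Stochastic networks.

A *Markovian network* has Poisson arrivals at rates $a_k$, exponential service times with means $\tau_k$, independent routing according to $P$, and one server at each station. Policies are nonanticipating and nonpreemptive, and may idle. The network starts empty. If $Z(t)$ is the vector of queue lengths, the average cost of a policy is

$$
\limsup_{t\to\infty}\frac1t\,E\int_0^tg'Z(s)\,ds .
$$

We denote its infimum over policies by $J^*$.

We first consider a single batch of jobs. Following a fluid control with safety stocks is a known technique [4, 10], but we need an explicit error bound. We use $\mathcal N(y)$ in its original units, so that all mean service times equal one and $0<w_k\le2$. It has $n=q+2$ classes. Constants in $O(\cdot)$ are absolute.

LEMMA 8. *Let $M>0$, and place independent Poisson numbers of jobs, with means $M\alpha_k$, in the classes of $\mathcal N(y)$.*

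(a) *Under any policy, their expected holding cost during $[0,4M]$ is at least $M^2V(y)$.*

(b) *Some nonidling policy clears them at expected cost at most $M^2V(y)+O\big(4^n(1+M)^{11/6}\big)$.*

*Proof.* (a) Let $u_k(t)$ be the probability that one of these jobs is in service in class $k$ at time $t$. This is a feasible fluid control from $M\alpha$, and its state is the expected vector of these jobs. By scaling, the optimal fluid cost is $M^2V(y)$.

(b) Any nonidling policy will do for $M<1$, so assume $M\ge1$ and put $d=M^{2/3}$. Renumber the classes $1,\dots,n$ so that routing leads to higher numbers and class $n$ is at station 2. Let $U_k(t)$ be the cumulative service under an optimal fluid control from $M\alpha$.

Plan the $j$th service of class $k$ for the first time $t_{kj}$ at which $U_k=j+3^kd$, if there is such a time. Station 1 performs its planned services without pause, in the order of these times, with ties going to the lower class. If it finds the required buffer empty, or finishes the list, it clears its remaining jobs in any order. Station 2 works whenever it has a job.

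Consider the event on which the following quantities are all within $d$ of their means:

- the initial numbers of jobs;
- for all $l,k$ and $j\le4M$, the number of the first $j$ routing decisions of class $l$ that lead to $k$;
- for $j\le4M$, the sum of the first $j$ service times at each station.

By the inequalities of Chebyshev and Kolmogorov, this event fails with probability $O(n^2M^{-1/3})$.

On this event, the initial jobs and the services planned up to $t_{kj}$ supply class $k$ with at least

$$
U_k(t_{kj})-d-\sum_{l<k}(3^l+2)d\ \ge\ j
$$

jobs. So station 1 follows its list. At most $t$ of its services are planned up to time $t$, so each ends by its planned time plus $d$. Since $t_{nj}-t_{ni}\ge j-i$ for $i\le j$, the $j$th service at station 2 ends by $t_{nj}+4d$. The fluid control empties the network, so only $O(n3^nd)$ services are unplanned.

Each routing decision is independent of the time at which it is made. The expected holding cost is therefore the expected sum of all service completion times, with weight $w_k$ for class $k$. We bound this sum.

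We have $\sum_jt_{kj}\le\int t\,dU_k+4M$. On the good event, the planned services thus contribute at most $M^2V(y)+O(nMd)$. Every completion time is at most the total work of all jobs, which has mean $O(nM)$. So the unplanned services contribute $O(n^23^nMd)$. Finally, the whole sum has second moment $O(n^4M^4)$. By the Cauchy–Schwarz inequality, the bad event contributes $O(n^3M^{11/6})$. □

THEOREM 5. *Computing $J^*$ to $p$ bits is PSPACE-hard under polynomial-time Turing reductions. This holds for Markovian networks with two stations, positive holding costs, acyclic routing, a single class at station 2, and load at most $2/3$ at each station.*

*Proof.* Take $\mathcal N(y)$ from the proof of Theorem 4(b). Let $R\ge\max(n,10)$ be an integer and put $D=R^4$. We add two classes at station 1.

- *Feeder* jobs have mean service time $1/R$ and holding cost $g_0$. After service they join class $0$.
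- *Blocking* jobs have mean service time $D$, holding cost $1/D$, and arrival rate $1/(2D)$. After service they leave.

Classes $A$ and $B$ and the feeder class have arrival rates $R\alpha_A/D$, $R\alpha_B/D$, and $R\alpha_0/D$. Both loads are below $2/3$. We claim that

$$
2DJ^*=RD\,g'\alpha+2R^2V(y)+O(4^nR^{11/6}). \tag{15}
$$

Consider a blocking service of length $S$. Call the nonblocking jobs that arrive during it its *batch*. Given $S$, this is a batch as in Lemma 8 with $M=RS/D$, where feeder jobs count as class $0$. None of its jobs can be served until the blocking service ends. Since $ES^2=2D^2$, the expected cost of the batch up to that moment is $RD\,g'\alpha$, and $EM^2=2R^2$.

*Lower bound.* Fix $S_0$, and count only batches with $S\le S_0$. The proof of Lemma 8(a) applies to each batch even when other jobs are present. Conditionally on the past at the start of a blocking service, its batch thus incurs expected cost at least

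$$
c(S_0)=E\Big[\Big(\frac{RS^2}{2D}\,g'\alpha+M^2V(y)\Big)\mathbf 1_{\{S\le S_0\}}\Big]
$$

within the next $5S_0$ units of time. Different batches are disjoint.

If a policy has finite average cost, the expected number of blocking jobs present is bounded along a sequence $t\to\infty$. Along that sequence, the expected number of blocking services begun by time $t$ is $t/(2D)-O(1)$. Hence the average cost is at least $c(S_0)/(2D)$. Letting $S_0\to\infty$ gives the lower bound in (15).

*Upper bound.* Call a nonblocking job a *stray* if it belongs to no batch. Use the following cycle.

1. Serve one blocking job.
2. Serve the feeder jobs of its batch, and then clear the batch by Lemma 8(b).
3. Pass strays through the network one at a time until none is left.

If no blocking job is waiting, continue to serve strays as they arrive. Begin the next cycle when a blocking job is present and no stray is.

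The length of step 2 has second moment $O(n^2R^2)$. Strays arrive at rate $O(R/D)$, and the passage time of one stray has second moment $O(n^2)$. A cycle therefore has mean length $D+O(nR)$ and second moment $O(D^2)$. For large $R$ the blocking jobs form a stable $M/G/1$ queue with setup times. Its mean queue length is $O(1)$, so they cost $O(1/D)$ per unit time.

By the standard formulas for $M/G/1$ busy periods, the strays served in step 3 cost $O(n^2R^3/D)=O(R)$ per cycle. The other strays cost $O(nR/D)$ per unit time. Serving the feeder jobs first adds $O(R)$ to the expected cost of a batch. Cycles occur at rate $1/(2D)$, so Lemma 8(b) gives the upper bound in (15).

Equation (15) determines $V(y)$ from $J^*$ with error $O(4^nR^{-1/6})$. An integer $R$ with polynomially many bits makes this error smaller than $\epsilon^{2q}/100$. Applying this for $y=\frac14$ and $y=\frac12$, we decide the formula by (14). □

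One case between Theorems 1 and 4 remains open. We do not know whether $(FN)$ is solvable in polynomial time for fixed $m$ and deterministic routing when the number of arrival streams is unrestricted. Theorem 1 gives a pseudopolynomial algorithm for this case.
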